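# Two-Party Pure Differentially Private Median with Asymptotically Optimal Worst-Case Error and Logarithmic Communication

Claude

*Autonomous unpublished manuscript*

***Abstract*—Two organizations with confidential records often want the median of their combined data. Böhler and Kerschbaum (NDSS 2020) compute a differentially private median with a secure computation of sublinear size. On large inputs, however, they protect only those neighboring data sets that their pruning step treats identically.**

We remove this restriction while reducing both the cost and the asymptotic worst-case error. Let each party hold at most $n$ records from a universe of size $N$, and let $\epsilon\le1$. Our main protocol exchanges $O(\log N+\log n)$ bits and uses no cryptography. It is $\epsilon$-differentially private for all insertions and deletions, even against an unbounded party that deviates arbitrarily. With honest parties and a fixed failure probability, its rank error is at most $(1+o(1))\ln N/(2\epsilon)$ as $N\to\infty$. For $n\ge2\ln N/\epsilon$, this is half the worst-case error of the exponential mechanism, and no trusted curator achieves a better leading constant under pure differential privacy. If also $n\le N^{O(1)}$, the communication is optimal up to a constant factor. A second protocol, for semi-honest parties with oblivious transfer, has the same leading error and reveals only its output. It uses $O(\log N\log n)$ gates for fixed $\epsilon$ and failure probability.

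## I. Introduction

Two parties $A$ and $B$ hold data sets $D_A$ and $D_B$, such as salaries or insurance claims, and want a typical value of the union. The median is a natural choice because outliers barely affect it. Since the exact median is someone's record, it has to be randomized, and the messages used to compute it need protection too.

Böhler and Kerschbaum [4] first shrink both inputs with the comparisons of Aggarwal, Mishra and Pinkas [2]. They then evaluate the exponential mechanism [20] securely on the remaining records. For $\ell$-bit values and fixed privacy and confidence parameters, this takes on the order of $\ell\log n+\ell^2\log\ell$ gates. The comparison results are deterministic and visible to both parties. Privacy therefore holds only for PRUNE-*neighbors*, the neighbors on which all these results agree.

We show that this relaxation is unnecessary, and that cryptography is not needed even for the best leading constant in the error. For a universe of size $N=2^\ell$, $\epsilon\le1$ and a fixed failure probability, our contributions are

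- a protocol without cryptography whose whole transcript is $\epsilon$-differentially private, which sends $O(\ell+\log n)$ bits and gives honest parties rank error at most $(1+o(1))\ln N/(2\epsilon)$ (Theorem 1),
- a protocol with the same leading error that reveals only the output, with perfect semi-honest security given oblivious transfer and $O(\ell\log n)$ gates for fixed $\epsilon$ (Theorem 2),
- a private pruning step, which also allows an approximate secure evaluation of the exponential mechanism under standard neighbors, at the price of a small part of the budget (Corollary 1).

Theorem 1 is the main result. For $n\ge2\ln N/\epsilon$, standard lower bounds show that its leading error is optimal even for a trusted curator, and that its communication has optimal order if $n\le N^{O(1)}$. The gain in accuracy is asymptotic and concerns the worst case.

Section II describes the problem and Section III gives preliminaries. Section IV develops the building blocks, which Section V combines into the main protocol. Section VI treats secure computation. Section VII contains lower bounds and a comparison, Section VIII discusses related work, and Section IX concludes.

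## II. Problem Description

### A. Models for Differentially Private Algorithms

In the *central model*, a curator sees all records and releases one randomized value. *Secure computation* replaces the curator by a cryptographic protocol that reveals only this value. In the *information-theoretic two-party model* [19], the parties talk in the clear, and everything that one party sees must be differentially private in the other's data. For some tasks, such as Hamming distance, this forces polynomially larger error than the central model [19]. We show that for the median the worst-case errors agree up to a factor $1+o(1)$.

### B. Differential Privacy Techniques

A noise-tolerant binary search [12] over locally perturbed ranks gives error $O(\ell/\epsilon)$ with $O(\ell\log n)$ bits. We regard this as folklore. To improve on it we must avoid sending a full rank in each step. We must also make the two privacy budgets add up without loss, although neither party knows how the records near the median are divided between them.

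## III. Preliminaries

### A. Notation

The universe is $\mathcal U=\{0,\dots,N-1\}$ with $N=2^\ell$ and $\ell\ge1$. Data sets are bags, $D=D_A\cup D_B$, and $n\ge2$ is a public bound on $|D_A|$ and $|D_B|$. The actual sizes are private. Throughout, $0<\epsilon\le1$, the failure probability satisfies $0<\beta\le1/2$, and

$$L=\ln(N/\beta),\qquad \Lambda=\ln(2\ell/\beta).$$

Note that $1\le\Lambda\le L\le\ell\Lambda$. For an integer interval $I=[lo,hi)$, let $h(I)=\lceil\log_2|I|\rceil$. Let $m_P(I)$ count the records of party $P$ in $I$, and let $m(I)=m_A(I)+m_B(I)$.

**Definition 1** (Balance and error)**.** *For $0\le x\le N$, the* balance *of $P$ at $x$ is*

$$S_P(x)=m_P([0,x))-m_P([x,N)),$$

*and $S=S_A+S_B$. The* rank error *of $x\in\mathcal U$ is*

$$\mathrm{err}(x)=\tfrac12\max\{S(x),\,-S(x+1),\,0\}.$$

Balances are nondecreasing, $S(0)\le0\le S(N)$, and $S_P(hi)-S_P(lo)=2m_P(I)$. The largest $x\in\mathcal U$ with $S(x)\le0$ has error zero. For even $|D|$, as assumed in [4], $-\mathrm{err}$ is exactly the median utility used there.

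### B. Differential Privacy

Two data sets are *neighbors* if one arises from the other by inserting a record. A query has *sensitivity* $\Delta$ if its values on neighbors differ by at most $\Delta$. Each $S_P(x)$ has sensitivity 1, and $\mathrm{err}(x)$ has sensitivity $1/2$.

**Definition 2** (Differential privacy)**.** *A mechanism is $\epsilon$-DP if passing to a neighbor changes the probability of every event by a factor of at most $e^\epsilon$. A protocol is* unconditionally $\epsilon$-DP *if, for each honest party $P$ and every strategy of the other party, the other party's view is an $\epsilon$-DP function of $D_P$.*

The *exponential mechanism* selects $x$ with probability proportional to $e^{-\epsilon\,\mathrm{err}(x)}$. It is $\epsilon$-DP, and remains so for any other score of sensitivity $1/2$ [20].

### C. Cost Model

Each party stores its records in a sorted array, so a balance takes $O(\log n)$ time. Local sorting is not counted. In Sections IV and V, parties may do real arithmetic and sample standard continuous distributions locally at unit cost. All messages are finite bit strings. Theorem 2 needs only fair coins and Boolean gates.

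## IV. Building Blocks for DP Median Selection

### A. Overview

Suppose that nearly all of a party's $m_P$ records in the current interval share their next $j$ bits. The party can announce these bits at a privacy cost of about $j\ln2/m_P$. Its budget thus pays for about $\epsilon m_P/\ln2$ bits.

Every record has one owner, so each party can spend almost the entire budget. We let $A$ lead the search until its budget runs out, and then let $B$ continue. Together they determine all $\ell$ bits unless $m_A+m_B$ falls below about $\ln N/\epsilon$. In that case one end of the interval has error at most about $\ln N/(2\epsilon)$.

The leader needs help whenever its records branch. To make such events rare, we first prune to an interval with few records.

### B. Noisy Answers

We use the $\ell_\infty$-norm mechanism [14, 22]. A *$(Q,\epsilon')$-source* draws a radius $R$ from the Gamma distribution with shape $Q+1$ and rate $\epsilon'$. It answers up to $Q$ queries by adding noise values $z_1,\dots,z_Q$, which given $R$ are independent and uniform in $[-R,R]$.

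**Lemma 1.** *The vector $z$ has density proportional to $e^{-\epsilon'\|z\|_\infty}$, and $\Pr[R>W]\le2^{Q+1}e^{-\epsilon'W/2}$.*

*Proof:* The density is proportional to $\int_{\|z\|_\infty}^\infty r^Qe^{-\epsilon'r}(2r)^{-Q}\,dr$. The tail bound is Markov's inequality with $\mathbb E\,e^{\epsilon'R/2}=2^{Q+1}$. ∎

The next lemma is a form of composition with adaptively chosen parameters [21].

**Lemma 2.** *Suppose a party accesses its data only through*

1. *queries of sensitivity 1 to a fixed collection of independent sources, within their query limits, where the parameters $\epsilon'$ sum to at most $\epsilon_1$, and*
2. *a bounded number of calls to DP mechanisms with finite range, whose parameters sum to at most $\epsilon_2$ in every execution.*

*Suppose its queries, calls and messages are determined by earlier answers and received messages. Then the view of any other party is $(\epsilon_1+\epsilon_2)$-DP.*

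*Proof:* Fix the other party's input and coins. At the end, exhaust every source with the constant query 0. A list of all noisy answers and call outputs determines the view, the queries and the calls.

By the chain rule, the density of this list is a product with one factor per source and one per call. A source with noisy answers $y$ and true answers $q$ contributes a constant times $e^{-\epsilon'\|y-q\|_\infty}$. For a neighbor, $q$ moves by at most 1 in each coordinate, so this factor changes by at most $e^{\epsilon'}$. The factors of the calls change by at most $e^{\epsilon_2}$ in total. ∎

### C. Private Input Pruning

To find a point of balance about $\tau$, we look for the crossing of the nondecreasing function $f=S_A-\tau$ and the nonincreasing function $g=-S_B$. Each step halves either the range of positions or the range of heights. This is the idea of the classical logarithmic median protocol attributed to Karchmer (see [17]). We add noise proportional to the current height scale, so that the privacy costs form a geometric series.

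For $\epsilon',\beta'\in(0,1]$ put

$$\rho_i=2^i\cdot\frac{16\ln(8N/\beta')}{\epsilon'},\qquad E=3\rho_0 .$$

Let $J\ge0$ be the least integer with $4\rho_J\ge n+|\tau|$. For $0\le i\le J$, each party has an $(\ell,\frac{\epsilon'}4(\frac34)^i)$-source, called source $i$. Write $\langle y\rangle$ for the integer nearest to $y$, clipped to $[-7,7]$.

**Algorithm 1** LOCATE$(\tau,\epsilon',\beta')$

1. Set $[lo,hi)\leftarrow[0,N)$, $c\leftarrow0$ and $i\leftarrow J$.
2. While $hi-lo>1$:
   - Let $x=(lo+hi)/2$. Using source $i$, $A$ obtains a noisy value $\tilde f(x)$ and $B$ obtains $\tilde g(x)$.
   - $A$ sends $a=\langle(\tilde f(x)-c)/\rho_i\rangle$, and $B$ sends $b=\langle(\tilde g(x)-c)/\rho_i\rangle$.
   - If $a-b\ge2$, set $hi\leftarrow x$. If $a-b\le-2$, set $lo\leftarrow x$.
   - If $|a-b|\le1$, return $x$ when $i=0$. When $i>0$, set $c\leftarrow c+a\rho_i$ and then $i\leftarrow i-1$.
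3. Return $lo$.

**Lemma 3.** *For $|\tau|\le2E$,* LOCATE *takes $O(\ell+\log n)$ steps of 8 bits each. Its sources stay within their query limits, and their parameters sum to at most $\epsilon'$. With probability at least $1-\beta'$, the output $x$ satisfies*

$$\big(x=0\ \text{ or }\ S(x)\le\tau+E\big)\quad\text{and}\quad\big(x=N-1\ \text{ or }\ S(x+1)\ge\tau-E\big).$$

*Proof:* Each step halves the interval, lowers $i$, or returns. Since $\rho_0\ge1$ and $|\tau|\le6\rho_0$, we have $2^J\le n+3$, which bounds the number of steps. At one scale there are at most $\ell$ halvings, or at most $\ell-1$ halvings and one other step. So each source is queried at most $\ell$ times. The parameters sum to at most $\frac{\epsilon'}4\sum_i(3/4)^i=\epsilon'$.

Let $\Theta=\ln(8N/\beta')$. By Lemma 1, the radius of source $i$ exceeds $\rho_i/2$ with probability at most

$$2Ne^{-\Theta(3/2)^i}\le2Ne^{-\Theta}e^{-\Theta i/2}.$$

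The sum over all $i$ and both parties is at most $8Ne^{-\Theta}=\beta'$. Assume that none of these events occurs. Then the messages before clipping, $a'$ and $b'$, satisfy

$$|c+a'\rho_i-f(x)|\le\rho_i,\qquad|c+b'\rho_i-g(x)|\le\rho_i.\tag{1}$$

If $a-b\ge2$, then $a'-b'\ge2$, so $S(x)-\tau=f(x)-g(x)\ge0$. Likewise $a-b\le-2$ implies $S(x)\le\tau$. This proves the claim for outputs in line 3.

For outputs in line 2, we maintain the invariant that some point $y$ has $|f(y)-c|\le4\rho_i$ and $|g(y)-c|\le4\rho_i$. Initially every point does. By monotonicity on either side of $y$, every $x$ satisfies

$$\min\{f(x),g(x)\}\le c+4\rho_i,\qquad\max\{f(x),g(x)\}\ge c-4\rho_i.$$

By (1), $\min\{a,b\}\le5$ and $\max\{a,b\}\ge-5$. If $|a-b|\le1$, both messages therefore lie in $[-6,6]$ and were not clipped. Then $f(x)$ is within $\rho_i$ of $c+a\rho_i$, and $g(x)$ is within $2\rho_i$ of it. For $i>0$ this restores the invariant with $y=x$. For $i=0$ it gives $|S(x)-\tau|\le E$, and $S(x+1)\ge S(x)$ completes the proof. ∎

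Let DPPRUNE$(\epsilon',\beta')$ return the pair

$$x_-=\text{LOCATE}(-2E,\epsilon',\beta'),\qquad x_+=\text{LOCATE}(2E,\epsilon',\beta').$$

**Lemma 4.** *With probability at least $1-2\beta'$, all of the following hold:*

1. *$x_-\le x_+$ and $S(x_-)\le0\le S(x_++1)$.*
2. *Every point outside $[x_-,x_+]$ has error at least $E/2$.*
3. *At most $3E$ records lie strictly between $x_-$ and $x_+$.*

*Proof:* Apply Lemma 3 to both runs. Either $x_-=0$ or $S(x_-)\le-E$, and either $x_+=N-1$ or $S(x_++1)\ge E$. This gives item 2 and the inequalities on $S$ in item 1. A point of error zero exists and must lie in $[x_-,x_+]$, so $x_-\le x_+$.

Lemma 3 also gives $S(x_-+1)\ge-3E$ and $S(x_+)\le3E$, where the boundary cases follow from $S(0)\le0\le S(N)$. This proves item 3. ∎

### D. Proposing a Cell

Let $I=[lo,hi)$ and $0\le j\le h(I)$. The *cells of depth $j$* are the $2^j$ equal intervals that partition $[lo,lo+2^{h(I)})$.

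**Definition 3** (Margin)**.** *The* margin *of a cell $w$ for party $P$ is*

$$v(w)=\max\{0,\ 2m_P(w\cap I)-m_P(I)\}.$$

*We write $q_j$ for the largest margin at depth $j$.*

For fixed $I$, each $q_j$ has sensitivity 1, and $q_0=m_P(I)$. The mechanism PROPOSE$(I,j,\epsilon')$ selects a cell of depth $j$ with probability proportional to $e^{\epsilon'v(w)}$. It does not lose the usual factor of two of the exponential mechanism, which matters for our leading constant.

**Lemma 5.** PROPOSE *is $\epsilon'$-DP. It returns a cell of margin $q_j$ except with probability at most $2^je^{-\epsilon'q_j}$.*

*Proof:* The integers $u(w)=2m_P(w\cap I)-m_P(I)$ have sensitivity 1, and $u(w)+u(w')\le0$ for distinct cells. If $u(w)\ge1$ on one data set, every other cell has $u\le-1$ on that data set and $u\le0$ on its neighbors. Hence at most one weight differs between two neighbors, by a factor of at most $e^{\epsilon'}$. The normalizing sum changes in the same direction by no larger a factor. So every probability changes by a factor of at most $e^{\epsilon'}$.

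For the second claim, there are at most $2^j$ cells of smaller margin, each of weight 1, and the total weight is at least $e^{\epsilon'q_j}$. ∎

## V. Sublinear Time Differentially Private Median Computation

### A. Protocol Description

Set

$$\eta=\tfrac16(\Lambda/L)^{1/4},\qquad\epsilon_0=(1-3\eta)\epsilon,\qquad K=\lceil\eta^{-2}\rceil,\qquad\lambda=\ln(4K/\beta).$$

Pruning uses the parameters $(\eta\epsilon,\beta/8)$, so $E=48\ln(64N/\beta)/(\eta\epsilon)$. For all later noisy answers, each party has one $(Q,\eta\epsilon)$-source, its *fine source*. Here

$$Q=2+K\big(6+\lceil\log_2(\ell+1)\rceil\big),\qquad\gamma=\max\Big\{\frac{3E}K,\ \frac{4\ln(2^{Q+4}/\beta)}{\eta\epsilon}\Big\}.$$

We have $K=O(\sqrt\ell)$, $\lambda=O(\Lambda)$, $Q=O(K\Lambda)$ and $\Lambda=(6\eta)^4L$. Therefore

$$\gamma=O(\eta L/\epsilon),\qquad K\lambda=O(\eta L).\tag{2}$$

The parties maintain a public interval $I=[lo,hi)$. The operation CUT$(x)$ does nothing unless $lo<x<hi$. In that case each party $P$ queries $S_P(x)$ from its fine source and publishes the nearest multiple of $\gamma$, denoted $\tilde S_P(x)$. Let $\tilde S=\tilde S_A+\tilde S_B$. The parties set $lo\leftarrow x$ if $\tilde S(x)\le0$, and $hi\leftarrow x$ otherwise.

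Published values are encoded in units of $\gamma$. A party's first value is clipped to $[-n-1,n+1]$. Each later value is sent as its difference from the first, clipped to $[-2,2K+2]$. A party halts on a malformed message.

The protocol has four steps.

**(I): Input Pruning.** Compute $(x_-,x_+)\leftarrow$ DPPRUNE$(\eta\epsilon,\beta/8)$. If $x_-\ge x_+$, output $x_-$ and halt.

**(II): Endpoint Tests.** Set $I\leftarrow[x_-,x_++1)$. Run CUT$(x_-+1)$ and then CUT$(x_+)$. Now either $|I|=1$, or $I=[x_-+1,x_+)$ and values have been published at both of its ends.

**(III): Relay.** Run LEAD$(A)$ and then LEAD$(B)$.

**(IV): Median Selection.** If $|I|=1$ or $\tilde S(lo)+\tilde S(hi)\ge0$, output $lo$. Otherwise output $hi-1$.

**Algorithm 2** LEAD$(P)$

Set the remaining budget to $\kappa\leftarrow\epsilon_0$. Repeat at most $K$ times:

1. If $|I|=1$, stop.
2. Set $\mu\leftarrow\frac12\big(\tilde S_P(hi)-\tilde S_P(lo)\big)-5\gamma$. If $\kappa\mu<\lambda$, stop.
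3. Set $j^*\leftarrow\min\{h(I),\lfloor(\kappa\mu-\lambda)/\ln2\rfloor\}$.
4. $P$ chooses a depth locally, starting from $j\leftarrow0$ and $j'\leftarrow j^*+1$. While $j'-j>1$, it queries $q_d$ from its fine source, where $d=\lfloor(j+j')/2\rfloor$. It sets $j\leftarrow d$ if the answer is at least $\mu+\gamma$, and $j'\leftarrow d$ otherwise.
5. Set $\epsilon'\leftarrow(j\ln2+\lambda)/\mu$ and $\kappa\leftarrow\kappa-\epsilon'$. $P$ draws $w\leftarrow$ PROPOSE$(I,j,\epsilon')$ and sends $j$ and the $j$-bit index of $w$.
6. Write $w=[y,y')$. Run CUT$(y)$, CUT$(y')$ and, if $|w|>1$, CUT$((y+y')/2)$.
7. If $I\not\subseteq w$ or $j=j^*$, stop.

Line 3 ensures $\epsilon'\le\kappa$, so the budget never becomes negative. In particular $\mu>0$ after line 2.

After line 6, none of the cut points lies strictly between $lo$ and $hi$. Thus the new interval is disjoint from $w$, or is a single point, or lies in a cell of depth $j+1$ inside $w$. In the last case $h(I)$ has fallen by at least $j+1$.

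### B. Accuracy

Call an honest execution *good* if

- the conclusions of Lemma 4 hold,
- both fine sources have radius at most $\gamma/2$, and
- every proposal made with $q_j\ge\mu$ returns a cell of margin $q_j$.

The first two conditions each fail with probability at most $\beta/4$, by Lemmas 4 and 1. Given the past, a proposal with $q_j\ge\mu$ fails with probability at most $2^je^{-\epsilon'\mu}=e^{-\lambda}$, by Lemma 5. There are at most $2K$ proposals, which contribute $\beta/2$. So an execution is good with probability at least $1-\beta$.

In a good execution, noise and rounding together change a balance by at most $\gamma$. The encoding then clips nothing. For the first value this follows from $\gamma\ge1$. Every later cut point $x$ lies in $[x_-+1,x_+]$, where $0\le S_P(x)-S_P(x_-+1)\le6E\le2K\gamma$. Hence $|\tilde S_P(x)-S_P(x)|\le\gamma$ at every cut, and at all times

$$S(lo)\le2\gamma,\qquad S(hi)\ge-2\gamma.\tag{3}$$

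The following lemma is the core of the analysis. A leader that still has many records in the interval must have shortened it by proportionally many bits.

**Lemma 6** (Progress)**.** *In a good execution, suppose* LEAD$(P)$ *starts with $I_0$ and ends with $I_1$, where $|I_1|>1$. Then*

$$\epsilon_0\big(m_P(I_1)-6\gamma\big)\le\big(h(I_0)-h(I_1)\big)\ln2+K\lambda.$$

*Proof:* Put $\mu^*=m_P(I_1)-6\gamma$, and assume $\mu^*>0$, as the claim is otherwise immediate. In an iteration that starts with interval $I$,

$$m_P(I)-6\gamma\le\mu\le m_P(I)-4\gamma.\tag{4}$$

The intervals are nested, so $\mu\ge\mu^*$ in every iteration. Since $q_0=m_P(I)\ge\mu$, the search in line 4 ends with $q_j\ge\mu$. If $j<j^*$, it also gives $q_{j+1}<\mu+2\gamma$. We now exclude two ways in which the turn could end.

First, the proposed cell has $v(w)\ge\mu>0$. By (4),

$$m_P(I\setminus w)=\tfrac12\big(m_P(I)-v(w)\big)\le3\gamma.$$

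If the new interval were disjoint from $w$, we would get $m_P(I_1)\le3\gamma$, contradicting $\mu^*>0$. So after every proposal the new interval lies in $w$. As $|I_1|>1$, we have $j<h(I)$, and the new interval $I'$ lies in a cell of depth $j+1$.

Second, if $j<j^*$, then

$$2m_P(I')-m_P(I)\le q_{j+1}<\mu+2\gamma\le m_P(I)-2\gamma,$$

so $m_P(I')<m_P(I)-\gamma$. Since $m_P(I_0)\le3E\le K\gamma$, this cannot happen $K$ times.

The turn therefore ends in some iteration $k\le K$, either in line 2 or because $j=j^*<h(I)$. Let $d_i$ be the decrease of $h(I)$ in iteration $i$. An iteration with a proposal has $d_i\ge j+1$, so it spends at most $(d_i\ln2+\lambda)/\mu^*$.

Consider the budget $\kappa$ at the start of iteration $k$. A stop in line 2 means $\kappa\mu<\lambda$. A stop with $j=j^*<h(I)$ means $\kappa\mu<(j+1)\ln2+\lambda$. In both cases $\kappa\le(d_k\ln2+\lambda)/\mu^*$. Adding the earlier spending gives

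$$\epsilon_0\le\sum_{i=1}^k\frac{d_i\ln2+\lambda}{\mu^*}\le\frac{(h(I_0)-h(I_1))\ln2+K\lambda}{\mu^*}.\qquad∎$$

**Lemma 7.** *In a good execution, the output has error at most $(\ln N+2K\lambda)/(2\epsilon_0)+7\gamma$.*

*Proof:* An output in step (I) has error zero by Lemma 4. If the final interval $I$ is a single point, its error is at most $\gamma$ by (3).

Otherwise Lemma 6 applies to both turns. The decreases of $h$ sum to at most $\ell$, and $A$'s count cannot grow during $B$'s turn. Hence

$$m(I)\le\frac{\ln N+2K\lambda}{\epsilon_0}+12\gamma.$$

If the output is $lo$, then $S(lo)+S(hi)\ge-4\gamma$. With $S(hi)=S(lo)+2m(I)$, this gives $S(lo+1)\ge S(lo)\ge-m(I)-2\gamma$. By (3), $\mathrm{err}(lo)\le m(I)/2+\gamma$.

If the output is $hi-1$, then $S(lo)+S(hi)\le4\gamma$. This gives $S(hi-1)\le S(hi)\le m(I)+2\gamma$, and (3) yields the same bound. ∎

### C. Runtime Complexity Analysis

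Step (I) sends $O(\ell+\log n)$ bits by Lemma 3, and the first cut sends $O(\log n)$ bits. The other cuts and the depths take $O(K\log K+K\log2\ell)=O(\ell)$ bits. The cell indices of one turn take at most $\ell$ bits in total, since every proposal except the last lowers $h(I)$ by more than $j$, and the last has $j\le h(I)$. These bounds hold for all random choices.

A cell of positive margin contains a strict majority of $P$'s records in $I$, and hence a middle one. So $q_j$ is computed from a constant number of array lookups and balances. PROPOSE can return that cell with probability $(e^{\epsilon'q_j}-1)/(e^{\epsilon'q_j}+2^j-1)$, and a uniform cell otherwise. Since $Q=O(\ell)$, each party evaluates $O(\ell+\log n)$ balances.

### D. Security

**Theorem 1** (Main theorem)**.** *Let $0<\epsilon\le1$ and $0<\beta\le1/2$. The protocol of Section V-A is unconditionally $\epsilon$-DP. If both parties are honest, they exchange $O(\log N+\log n)$ bits and run in time $O((\log N+\log n)\log n)$ in the model of Section III-C. With probability at least $1-\beta$, their output has rank error at most*

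$$\frac{\ln N}{2\epsilon}+O\!\left(\frac{L^{3/4}\Lambda^{1/4}}{\epsilon}\right).$$

*All hidden constants are absolute. This bound is always $O(\ln(N/\beta)/\epsilon)$. It is $(1+o(1))\ln N/(2\epsilon)$ if $N\to\infty$ and $\log(1/\beta)=o(\log N)$.*

*Proof:* We check the conditions of Lemma 2 for arbitrary received messages. The sources of the two LOCATE runs and the fine source have parameters summing to at most $3\eta\epsilon$. The query limits in Lemma 3 do not depend on the messages. The fine source serves at most $2+6K$ cuts and $K\lceil\log_2(\ell+1)\rceil$ depth queries, which is at most $Q$ queries. All these queries have sensitivity 1.

The only other data accesses are the party's own proposals. They are DP by Lemma 5, and their parameters sum to at most $\epsilon_0$ because $\kappa\ge0$. Lemma 2 gives privacy $3\eta\epsilon+\epsilon_0=\epsilon$.

The costs were shown in Section V-C. The error follows from Lemma 7, (2) and $1/\epsilon_0\le(1+6\eta)/\epsilon$. ∎

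## VI. Variants with Secure Computation

### A. Revealing Only the Output

The transcript in Theorem 1 is private, but it contains noisy balances in addition to the output. With oblivious transfer (OT), we can reveal the output alone.

The mechanism is a binary search that stops at a nearly balanced midpoint. It combines a sparse-vector test in the style of BetweenThresholds [7] (see also [10]) with the known device of mixing in a uniform output to obtain pure privacy (see [18]). We divide the budget unevenly to obtain the optimal constant, and we hide the stopping time.

Let $\xi=\frac14\sqrt{\Lambda/L}$ and $\theta=\lceil\ln(32N/\beta)/((1-2\xi)\epsilon)\rceil$. If $2n\le\theta$, the constant output 0 has error at most $\theta/2$, which suffices below. So assume $\theta<2n$. The following lemma is proved in the Appendix.

**Lemma 8.** *Circuits on fair coins can sample the following two random variables.*

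1. *With $O(\log(N/(\epsilon\beta))\log n)$ gates, a threshold $T\in\{\bot,0,\dots,\theta\}$ whose law $\pi$ satisfies*
$$\pi(t)\le e^{(1-\xi)\epsilon}\pi(t-1)\ \ (1\le t\le\theta),\qquad\pi(0)\le\epsilon\,\pi(\bot)/N,\qquad\pi(\bot)\le\beta/2.$$
2. *With $O(\log(n/\beta))$ gates, a noise value $\nu\in\mathbb N_0\cup\{\infty\}$ such that $H(z)=\Pr[\nu\ge z]$ satisfies $H(z+2)\ge e^{-\xi\epsilon}H(z)$ for all integers $z$. Its finite values are $O(\Lambda/(\xi\epsilon))$, and $\Pr[\nu=\infty]\le\beta/(2\ell)$.*

**Algorithm 3** Mechanism $\mathcal M$

1. Draw $T$. If $T=\bot$, return a uniform element of $\mathcal U$.
2. Set $[lo,hi)\leftarrow[0,N)$ and repeat $\ell$ times:
   - Let $x=(lo+hi)/2$ and draw a fresh $\nu$. If $|S(x)|\le T+\nu$, return $x$.
   - Otherwise set $hi\leftarrow x$ if $S(x)>0$, and $lo\leftarrow x$ if $S(x)<0$.
3. Return $lo$.

**Theorem 2.** *For $0<\epsilon\le1$ and $0<\beta\le1/2$, the mechanism $\mathcal M$ is $\epsilon$-DP. With probability at least $1-\beta$, its error is at most $\ln N/(2\epsilon)+O(\sqrt{L\Lambda}/\epsilon)$. Given ideal OT, two semi-honest parties can compute $\mathcal M$ with perfect security, using $\ell$ local balance evaluations each and $O(\log(N/(\epsilon\beta))\log(n/\beta))$ Boolean gates.*

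*Proof: Privacy.* Let $D,D'$ be neighbors with balances $S,S'$. Fix a sequence of moves, possibly followed by a stop. This fixes the midpoints. We compare its probability under $(D,T=t)$ and under $(D',T=t-1)$, for $t\ge1$.

A move that requires the sign $\sigma\in\{\pm1\}$ has probability

$$\Pr[\sigma S(x)>t+\nu]\le\Pr[\sigma S'(x)>t-1+\nu].$$

The stop, if there is one, has probability

$$H(|S(x)|-t)\le e^{\xi\epsilon}H(|S(x)|-t+2)\le e^{\xi\epsilon}H(|S'(x)|-(t-1)).$$

Multiplying over steps and summing over sequences, the conditional output laws satisfy $p_D(y\mid t)\le e^{\xi\epsilon}p_{D'}(y\mid t-1)$. By Lemma 8,

$$p_D(y)\le\frac{(1+\epsilon)\pi(\bot)}N+e^\epsilon\sum_{t=0}^{\theta-1}\pi(t)\,p_{D'}(y\mid t)\le e^\epsilon p_{D'}(y).$$

*Accuracy.* With probability at least $1-\beta$, $T\ne\bot$ and every $\nu$ is finite. An output in line 3 has $S(lo)\le0\le S(lo+1)$, and so has error zero. An output $x$ in line 2 has error at most

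$$\frac{|S(x)|}2\le\frac\theta2+O\Big(\frac\Lambda{\xi\epsilon}\Big)=\frac{\ln N}{2\epsilon}+O\Big(\frac{\sqrt{L\Lambda}}\epsilon\Big).$$

*Protocol.* The parties open the $\ell$ output bits one at a time, starting with the most significant. The opened prefix determines the next midpoint $x$, and each party inputs $S_P(x)$. The circuit keeps $T$ and a stop flag secret-shared. It computes the next bit as follows.

- If $T=\bot$, the bit is a fresh coin.
- Otherwise, if the flag is set, the bit is 0.
- Otherwise the bit is 1 exactly if $S(x)\le T+\nu$, and the flag is set if $|S(x)|\le T+\nu$.

After a stop at $x$, the remaining bits $10\cdots0$ complete the prefix to $x$. So the opened string has the law of $\mathcal M(D)$. Since $\theta<2n$ and finite noise values are $O(\theta)$, each step adds and compares $O(\log n)$-bit numbers. With Lemma 8 this gives the gate count.

*Security.* We evaluate the gates on XOR shares with the GMW protocol [13], using one 1-out-of-4 OT per AND gate. Each coin is the XOR of one local coin from each party. A party's shares of coins and AND outputs are uniform and independent of all wire values, because each such sharing uses a fresh random bit.

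Given a party's input and the output, the simulator knows all opened bits, hence all midpoints and all of that party's circuit inputs. It samples the above shares uniformly and derives the party's other shares. At each opening, it sets the received share to the opened bit XOR the party's own share. This reproduces the joint law of view and output exactly. ∎

### B. Keeping the Exponential Mechanism

On well-spread data, the exponential mechanism can be much more accurate than its worst case. Our pruning makes its output distribution available under standard neighbors.

**Corollary 1.** *Let $0<\alpha\le1/2$. There is a protocol that sends $O(\ell+\log n)$ bits and makes one ideal secure evaluation on $O(L/(\alpha\epsilon))$ records and balances. The view of a semi-honest party is $\epsilon$-DP. The output is within total variation distance $\beta$ of the exponential mechanism on all of $D$ with parameter $(1-\alpha)\epsilon$.*

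*Proof:* Run DPPRUNE$(\alpha\epsilon/2,\beta/4)$, which is $\alpha\epsilon$-DP by Lemmas 2 and 3. If $x_->x_+$, output $x_-$.

Otherwise let $M=\lfloor3E\rfloor$. Each party inputs its balances at $x_-$, $x_-+1$ and $x_++1$, and its smallest records strictly between $x_-$ and $x_+$, up to $M$ of them. These determine

$$\bar S_P(x)=\min\{S_P(x),\ S_P(x_-+1)+2M\}\qquad(x_-<x\le x_+).$$

Put $\bar S_P=S_P$ at $x_-$ and $x_++1$. All these values have sensitivity 1. Run the exponential mechanism with parameter $(1-\alpha)\epsilon$ on $[x_-,x_+]$, with $\bar S_A+\bar S_B$ in place of $S$. Composition gives $\epsilon$-DP.

With probability at least $1-\beta/2$ the conclusions of Lemma 4 hold, and then $\bar S_P=S_P$. The excluded points have total weight at most $Ne^{-(1-\alpha)\epsilon E/2}\le\beta/2$, while some point has weight 1. ∎

## VII. Evaluation

Our evaluation is analytic.

### A. Lower Bounds

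The following bounds use standard packing [14] and counting arguments. We include them to fix the constants.

**Theorem 3.** *Let $0\le t<n/2$.*

1. *If an $\epsilon$-DP mechanism has error at most $t$ with probability at least $1/2$ on every data set of size at most $n$, then $t\ge\ln(N/2)/(2\epsilon)-1/2$.*
2. *Any protocol that gives both parties such an output on every input, private or not, sends at least $\ell-2$ bits in the worst case.*
3. *For every positive integer $k<\ln(N-1)/\epsilon$, there is a data set of size $2k$ on which the exponential mechanism has error $k$ with probability more than $1/2$.*

*Proof:* Let $D_z$ consist of $r$ copies of $z$. Then $z$ has error zero and every other point has error $r/2$.

For item 1, take $r=\lfloor2t\rfloor+1\le n$. On $D_z$ the output is $z$ with probability at least $1/2$. On the empty data set it is therefore $z$ with probability at least $e^{-\epsilon r}/2$. Summing over $z$ gives $2t+1\ge r\ge\ln(N/2)/\epsilon$.

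For item 2, give $A$ this $D_z$ for uniform $z$, and give $B$ no records. With fixed coins and at most $C$ bits, $B$ has fewer than $2^{C+1}$ possible outputs. Hence $2^{C+1}/N\ge1/2$.

For item 3, take $r=2k$. The point $z$ has weight 1, and the other points have total weight $(N-1)e^{-\epsilon k}>1$. ∎

### B. Comparison to Related Work

TABLE I. Fixed $\epsilon\le1$ and $\beta$, with $N\to\infty$ and $n\ge2\ln N/\epsilon$. The error column gives the leading worst-case term.

| Protocol | Protected neighbors | Adversary | Error | Cost |
|---|---|---|---|---|
| [4] | PRUNE-neighbors | semi-honest | $\ln N/\epsilon$ | $O(\ell\log n+\ell^2\log\ell)$ gates |
| Theorem 2 | all | semi-honest | $\ln N/(2\epsilon)$ | $O(\ell\log n)$ gates |
| Theorem 1 | all | arbitrary (for privacy) | $\ln N/(2\epsilon)$ | $O(\ell+\log n)$ plain bits |
| Lower bound | all | any | $\ln N/(2\epsilon)$ | $\ell-2$ bits |

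The cost of [4] consists of its pruning comparisons and the merging of $\Theta(\ell/\epsilon)$ records of $\ell$ bits each. For $n\le N^{O(1)}$, Theorem 1 replaces these $\Theta(\ell^2\log\ell)$ secure gates by $O(\ell)$ plain bits.

The comparison has two limits. Our protocols open their results in $O(\ell+\log n)$ and $\ell$ sequential stages respectively, whereas [4] needs $O(\log n)$. Also, our lower-order error terms have large constants, and we claim no accuracy gain for 32-bit or 64-bit values.

## VIII. Related Work

*Secure Computation and DP:* Aggarwal et al. [2] compute the exact median with messages that can be simulated from the output. Their multi-party protocol searches over the universe, and the security argument of Theorem 2 follows this principle. A second protocol of Böhler and Kerschbaum [5] supports many parties by selecting nested subranges with the exponential mechanism, dividing the budget among the selections. Chandran et al. [8] use Laplace noise to protect the intermediate values of a ranked-element protocol. Choi et al. [9] study secure sampling with sublinear communication, including a two-party exponential mechanism.

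*Pruning and Reduction:* Piquant$\varepsilon$ [16] estimates several quantiles with two servers, under approximate DP and malicious security. It releases private bounding quantiles to reduce the secure work, an idea that DPPRUNE shares. Its servers process shares of every record, so its cost is at least linear in the data size.

*Differentially Private Median:* Aamand et al. [1] use noisy binary search in the local and shuffle models, with one record per user. Choosing a prefix length and then a frequent prefix, and following heavy paths, are established central-model techniques [3, 6, 10, 15], and LEAD draws on them. Under approximate DP, those works achieve errors far below $\log N$, so Theorem 3 is specific to pure DP. The new part of our protocol is the relay and its accounting in Lemma 6, together with private pruning at a constant number of bits per step. We know of no earlier two-party protocol without cryptography that attains the optimal leading constant.

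## IX. Conclusion

For $\epsilon\le1$, two parties can compute a median under pure differential privacy with the asymptotically optimal worst-case rank error of a trusted curator. They need $O(\log N+\log n)$ bits, no cryptography and no restriction on neighbors. With oblivious transfer, semi-honest parties can reach the same leading error while revealing only the output. The optimal second-order error and the optimal number of rounds remain open.

## Appendix

### A. Sampling the Threshold

We prove item 1 of Lemma 8 with the bitwise geometric sampler of [11]. Let $\epsilon_1=(1-2\xi)\epsilon$, so that

$$\frac{\beta}{32eN}\le e^{-\epsilon_1\theta}\le\frac\beta{32N}.$$

Let $k$ be least with $2^k>\theta$. For $0\le i<k$, let bit $i$ of an integer $Y^*$ be 1 independently with probability $p_i=1/(1+e^{\epsilon_12^i})$. Then

$$\Pr[Y^*=r]=\frac{(1-e^{-\epsilon_1})e^{-\epsilon_1r}}{1-e^{-\epsilon_12^k}}\qquad(0\le r<2^k).$$

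Hence $\Pr[Y^*=\theta]\le2\epsilon e^{-\epsilon_1\theta}$ and $\Pr[Y^*>\theta]\le e^{-\epsilon_1\theta}$.

Round each $p_i$ to $b$ binary digits, so that $p_i$ and $1-p_i$ change by factors within $e^{\pm\xi\epsilon/(2k)}$. Since $\frac12e^{-\epsilon_1\theta}\le p_i\le\frac12$, it suffices to take

$$b=O\big(L+\log(k/(\xi\epsilon))\big)=O\big(\log(N/(\epsilon\beta))\big).$$

The resulting integer $Y$ has point probabilities within a factor $e^{\xi\epsilon/2}\le2$ of those of $Y^*$.

Let $\phi$ be the power of two in $(\beta/8,\beta/4]$. Set $T=\bot$ if $Y>\theta$ or an independent event of probability $\phi$ occurs. Otherwise set $T=\theta-Y$. Then

$$\frac{\pi(t)}{\pi(t-1)}\le e^{\epsilon_1+\xi\epsilon}=e^{(1-\xi)\epsilon},\qquad\pi(0)\le\frac{\epsilon\beta}{8N}\le\frac{\epsilon\,\pi(\bot)}N,\qquad\pi(\bot)\le\frac\beta4+\frac\beta{16N}\le\frac\beta2.$$

The sampler compares $k=O(\log n)$ random $b$-bit numbers with constants, so it has $O(b\log n)$ gates. ∎

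### B. Sampling the Step Noise

We prove item 2 of Lemma 8. Let $s$ be the least power of two with $s\ge4/(\xi\epsilon)$, and let $d=\lceil\log_2(2\ell/\beta)\rceil$. Let $G$ count the leading zeros among $d$ fair coins, and let $V$ be independent and uniform in $\{0,\dots,s-1\}$. Set $\nu=sG+V$ if $G<d$, and $\nu=\infty$ otherwise.

Finite values are below $sd=O(\Lambda/(\xi\epsilon))$, and $\Pr[\nu=\infty]=2^{-d}\le\beta/(2\ell)$. For $z=si+v$ with $0\le i<d$ and $0\le v<s$,

$$\Pr[\nu=z]=\frac{2^{-i-1}}s=\frac{\Pr[G>i]}s\le\frac{H(z)}s.$$

All other integers have probability zero. Hence

$$H(z+2)\ge(1-1/s)^2H(z)\ge e^{-4/s}H(z)\ge e^{-\xi\epsilon}H(z).$$

The sampler has $O(d+\log s)$ gates. This is $O(\log(n/\beta))$, because $\ell$ and $s$ are $O(\theta)$ and $\theta<2n$. ∎
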